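\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\s}{\boldsymbol{s}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\NE}{\mathsf{NE}}
\newcommand{\ASU}{\mathsf{ASU}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\Beq}{\mathsf{Beq}}
\newcommand{\Weq}{\mathsf{Weq}}
\newcommand{\xopt}{x_{\mathsf{opt}}}
\newcommand{\xtyp}{x_{\mathsf{typ}}}
\newcommand{\xbeq}{x_{\mathsf{beq}}}
\newcommand{\xweq}{x_{\mathsf{weq}}}
\newcommand{\toP}{\overset{\Prob}{\longrightarrow}}

\title[A proof by parity]{Efficiency of equilibria in two-strategy random games:\\ a proof by parity}
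\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Take a game in which each of $n$ players has two strategies and the payoffs are i.i.d., with all exponential moments finite.
Quattropani and Scarsini showed that, if the payoff distribution has an atom, then the average social utilities of the best, the worst and a typical pure Nash equilibrium converge in probability to explicit constants as $n\to\infty$.
We give a short, self-contained proof.
Within each parity class of strategy profiles, the equilibrium conditions involve disjoint sets of payoffs, so the whole argument can be run with independent random variables.
No second moment estimate and no earlier result on the number of equilibria is needed.
The only limit theorem used is the weak law of large numbers.
\end{abstract}

\maketitle

\section{Introduction}

A finite game may have no pure Nash equilibrium (PNE), or it may have many, some much better for the players than others.
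Drawing the payoffs at random shows which situation is usual.
Suppose that there are $n$ players with two strategies each and that the payoffs are i.i.d.
The picture then depends on the probability $\alpha$ that two payoffs are tied.
For $\alpha=0$ there are few PNE, while for $\alpha>0$ there are exponentially many.

In the second case one wants to know how good these equilibria are.
A natural measure is the average social utility (ASU) of a profile, which is the mean of the $n$ payoffs that it yields.
For payoffs with all exponential moments finite, \citet{QS} found the limiting ASU of the best PNE, of the worst PNE, and of all but a vanishing fraction of the PNE.
The obstacle in their proof is that neighboring profiles do not become equilibria independently of each other.

\subsection{Our contribution}

We prove this result \citep[Theorem~2]{QS} without estimating the dependence at all.
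Call a profile even or odd according to the number of players who choose strategy $1$.
Every payoff is involved in the equilibrium conditions of exactly one even profile and one odd profile.
Each parity class, taken alone, is therefore an i.i.d.\ sample.
This removes the two main steps of the original proof.

For the best and the worst PNE, the original proof bounds the second moment of the number of equilibria beyond a threshold, with a separate term for neighboring pairs, and applies the second moment method.
We look for such an equilibrium among the even profiles only, where the probability of finding none is a product.

For the typical PNE, the original proof imports the growth rate of the number of equilibria from \citet{ACSZ}, where it is deduced from a central limit theorem.
It then shows, by large deviations and a distinction of two cases, that the number of atypical equilibria grows at a lower rate.
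We estimate neither number.
Conditioning on the set of equilibria of one parity bounds the expected \emph{fraction} of atypical equilibria directly, and the law of large numbers finishes the proof.
In particular, this part of the theorem needs only a finite mean.

Both arguments are contained in Lemma~\ref{le:parity}.
The only other ingredient is a standard fact on sums of i.i.d.\ variables, Lemma~\ref{le:threshold}, for which \citet{QS} invoke Cram\'er's theorem.
We include its proof to keep the paper self-contained.
The two lemmas also give the companion results of that paper on the social optimum and on the case $\alpha=0$.

\subsection{Related literature}

For $\alpha=0$ the number of PNE is asymptotically Poisson with mean $1$; see \citet{AGG} and \citet{RS}.
For $0<\alpha<1$, \citet{ACSZ} showed that it is close to $(1+\alpha)^n$, with Gaussian fluctuations.
More recently, \citet{PT} derived such limit laws from a general theorem on locally dependent properties of profiles, proved with the Chen--Stein and Stein methods.
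None of these results is used here.

The closest work is \citet{QS}, which contains the only earlier proof of Theorem~\ref{th:ties} known to us.
We keep their first moment computation, which is \eqref{eq:one-profile} below, and their argument for $\alpha=0$.
They also note that the equilibrium events of two non-neighboring profiles are independent, and use this in their second moment bound.
Passing to one side of a bipartite graph to obtain mutual independence is a standard device, and the division of profiles into even and odd appears for this model in \citet{ACSZ}.
What we add is the observation that this device suffices for both parts of the theorem.

The proof of Lemma~\ref{le:threshold} is the classical combination of an exponential Markov inequality and a change of measure, going back to \citet{Cra} and \citet{Che}; see \citet{dH}, and \citet{CP} for a different short proof of Cram\'er's theorem.
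Locating the maximum of exponentially many independent variables in this way is familiar from the random energy model of \citet{Der}.

\subsection{Organization of the paper}

The results are stated in Section~\ref{sec:model}.
Section~\ref{sec:SO} proves the lemma on i.i.d.\ sums and applies it to the social optimum.
Section~\ref{sec:parity} contains the parity argument.
The theorems for $\alpha=0$ and $\alpha>0$ are deduced in Sections~\ref{sec:noties} and~\ref{sec:ties}, and Section~\ref{sec:binary} works out an example.

\section{Model and main results}\label{sec:model}

The players are $1,\dots,n$ and the set of strategy profiles is $\Sigma=\{0,1\}^n$.
For $\s\in\Sigma$, write $\s^i$ for the profile obtained from $\s$ by switching the strategy of player $i$.
The $n2^n$ payoffs $u_i(\s)$ are independent, with a common distribution function $F$ that does not depend on $n$.
Set
\[
\NE\coloneqq\{\s\in\Sigma : u_i(\s)\ge u_i(\s^i)\text{ for all }i\},
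\qquad
\ASU(\s)\coloneqq\frac1n\sum_{i=1}^n u_i(\s).
\]
The values of the social optimum, the best equilibrium and the worst equilibrium are
\[
\SO\coloneqq\max_{\s\in\Sigma}\ASU(\s),\qquad
\Beq\coloneqq\max_{\s\in\NE}\ASU(\s),\qquad
\Weq\coloneqq\min_{\s\in\NE}\ASU(\s).
\]
We use the conventions $\max\varnothing=-\infty$, $\min\varnothing=+\infty$ and $0/0=0$.
Limits are taken as $n\to\infty$, and $\toP$ denotes convergence in probability.

Let $X,X'$ be independent with distribution $F$.
Unless stated otherwise, we assume that
\begin{equation}\label{eq:mgf}
\E[e^{tX}]<\infty\quad\text{for all }t\in\R.
\end{equation}
\citet{QS} assume in addition that the nonatomic part of $F$ has a density, which we do not need.
Put $\alpha\coloneqq\Prob(X=X')$, so that $\Prob(X\ge X')=(1+\alpha)/2$ by symmetry.
Let $Y$ have the conditional law of $X$ given $X\ge X'$, and put
\[
\xtyp\coloneqq\E[Y].
\]
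The conditioning event has probability at least $1/2$, so $\E[g(Y)]\le2\,\E[g(X)]$ for every Borel function $g\ge0$.
In particular, $Y$ also satisfies \eqref{eq:mgf}.

For a random variable $V$, we denote by $\overline V_n$ the average of $n$ independent copies of $V$, and by
\[
I_V(x)\coloneqq\sup_{t\in\R}\bigl(tx-\log\E[e^{tV}]\bigr)
\]
its large deviation rate.
The next three statements are due to \citet{QS} and carry the same numbers as in that paper.
The last one is the main result.

\begin{proposition}\label{pr:SO}
Assume \eqref{eq:mgf}. Then $\SO\toP\xopt\coloneqq\inf\{x>\E[X] : I_X(x)>\log2\}$.
\end{proposition}

\begin{theorem}[No ties]\label{th:noties}
Assume \eqref{eq:mgf} and $\alpha=0$. Then, for every $\varepsilon>0$,
\[
\Prob\bigl(|\ASU(\s)-\xtyp|<\varepsilon\text{ for all }\s\in\NE\bigr)\to1.
\]
\end{theorem}

\begin{theorem}[Ties]\label{th:ties}
Assume \eqref{eq:mgf} and $\alpha>0$.
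\begin{enumerate}[label=\upshape(\roman*)]
\item We have $(\Beq,\Weq)\toP(\xbeq,\xweq)$, where
\begin{align}
\xbeq&\coloneqq\inf\{x>\xtyp : I_Y(x)>\log(1+\alpha)\},\label{eq:xbeq}\\
\xweq&\coloneqq\sup\{x<\xtyp : I_Y(x)>\log(1+\alpha)\}.\label{eq:xweq}
\end{align}
\item For every $\varepsilon>0$, the set $\NE_{\mathsf{typ},\varepsilon}\coloneqq\{\s\in\NE : |\ASU(\s)-\xtyp|<\varepsilon\}$ satisfies
\[
\frac{|\NE_{\mathsf{typ},\varepsilon}|}{|\NE|}\toP1.
\]
\end{enumerate}
\end{theorem}

In \citet[Eq.~(2.20)]{QS} the inequality on the rate in \eqref{eq:xweq} is printed in the opposite direction.
This is a misprint.
The example in Section~\ref{sec:binary} shows that the printed formula does not give the limit, and that \eqref{eq:xweq} gives the value which those authors compute.

\section{The social optimum}\label{sec:SO}

The following lemma locates the level at which a tail probability balances an exponential number of trials.
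It does not involve games, and a reader who takes Cram\'er's theorem for granted may skip its proof.

\begin{lemma}\label{le:threshold}
Let $V$ have mean $\mu$, and suppose that $\Lambda(t)\coloneqq\log\E[e^{tV}]$ is finite for all $t\in\R$.
Let $c>0$ and $x^*\coloneqq\inf\{x>\mu : I_V(x)>c\}$. Then
\begin{equation}\label{eq:xstar}
x^*=\inf_{t>0}\frac{c+\Lambda(t)}{t}\in[\mu,\infty),
\end{equation}
and $e^{cn}\,\Prob(\overline V_n\ge x)$ tends to $0$ if $x>x^*$ and to $\infty$ if $x<x^*$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $\Lambda(t)\ge t\mu$.
Hence all the ratios in \eqref{eq:xstar} exceed $\mu$, and $tx-\Lambda(t)\le0$ whenever $x>\mu$ and $t\le0$.
So the set that defines $x^*$ consists exactly of the numbers that exceed one of the ratios, which proves \eqref{eq:xstar}.

If $x>x^*$, choose $t>0$ with $c+\Lambda(t)<tx$. By Markov's inequality,
\[
e^{cn}\,\Prob(\overline V_n\ge x)\le e^{n(c+\Lambda(t)-tx)}\to0.
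\]

If $x<\mu$, the claim follows from the law of large numbers.
So let $\mu\le x<x^*$, and put
\[
\delta\coloneqq(x^*-x)/3,\qquad y\coloneqq x+\delta,\qquad \psi(t)\coloneqq c+\Lambda(t)-ty.
\]
The function $\psi$ is smooth, $\psi'(0)=\mu-y<0$, and $\psi(t)\ge2\delta t$ for $t>0$ by \eqref{eq:xstar}.
It therefore attains its minimum over $[0,\infty)$ at some $\tau>0$, where $\Lambda'(\tau)=y$.
Let $\Q_n$ have density $\exp\bigl(n(\tau\overline V_n-\Lambda(\tau))\bigr)$ with respect to $\Prob$.
Under $\Q_n$ the $n$ summands are i.i.d., with a law that does not depend on $n$ and has mean $\Lambda'(\tau)=y$.
By the law of large numbers, the event $G_n\coloneqq\{x\le\overline V_n\le y+\delta\}$ has $\Q_n(G_n)\to1$.
On $G_n$ the density is at most $\exp\bigl(n(\tau y+\tau\delta-\Lambda(\tau))\bigr)$, so
\[
e^{cn}\,\Prob(\overline V_n\ge x)\ge e^{n(\psi(\tau)-\tau\delta)}\,\Q_n(G_n)\ge e^{n\tau\delta}\,\Q_n(G_n)\to\infty.\qedhere
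\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:SO}]
The variable $\SO$ is the maximum of $2^n$ independent copies of $\overline X_n$.
Thus $1-e^{-m}\le\Prob(\SO\ge x)\le m$, where $m=2^n\,\Prob(\overline X_n\ge x)$.
Apply Lemma~\ref{le:threshold} with $V=X$ and $c=\log2$.
\end{proof}

\section{Even and odd profiles}\label{sec:parity}

Up to a factor $2$, equilibria obey the same bounds as the independent variables in the last proof.
For a Borel set $A\subseteq\R$, let
\[
Z_A\coloneqq\{\s\in\NE : \ASU(\s)\in A\}.
\]

\begin{lemma}\label{le:parity}
Let $F$ be any distribution, $n\ge1$, and $A\subseteq\R$ a Borel set.
Put $p\coloneqq\Prob(\overline Y_n\in A)$ and $m\coloneqq(1+\alpha)^np$. Then
\begin{gather}
1-e^{-m/2}\le\Prob(Z_A\ne\varnothing)\le m,\label{eq:existence}\\
\E\left[\frac{|Z_A|}{|\NE|}\right]\le2p.\label{eq:fraction}
\end{gather}
\end{lemma}

\begin{proof}
Whether $\s$ belongs to $\NE$, and whether it belongs to $Z_A$, is determined by the block
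\[
B(\s)\coloneqq\bigl(u_i(\s),u_i(\s^i)\bigr)_{1\le i\le n},
\]
which consists of $n$ independent copies of $(X,X')$.
The profile is an equilibrium when the first entry of each pair is at least the second.
Given this event, the first entries are independent copies of $Y$. Hence
\begin{equation}\label{eq:one-profile}
\Prob(\s\in Z_A\mid\s\in\NE)=p,
\qquad
\Prob(\s\in Z_A)=\Bigl(\frac{1+\alpha}{2}\Bigr)^np=\frac{m}{2^n}.
\end{equation}
A union bound gives the upper bound in \eqref{eq:existence}.

Let $C$ be one of the two parity classes, that is, the $2^{n-1}$ profiles with $s_1+\dots+s_n$ even, or those with this sum odd.
The payoff $u_i(\s)$ occurs only in $B(\s)$ and $B(\s^i)$, and only one of $\s$ and $\s^i$ lies in $C$.
So \emph{the blocks $B(\s)$, $\s\in C$, share no payoff and are mutually independent}.
The lower bound in \eqref{eq:existence} follows:
\[
\Prob(Z_A=\varnothing)\le\Prob(Z_A\cap C=\varnothing)=\Bigl(1-\frac m{2^n}\Bigr)^{2^{n-1}}\le e^{-m/2}.
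\]

Now condition on the set $\NE\cap C$.
By the independence of the blocks and \eqref{eq:one-profile}, each of its elements belongs to $Z_A$ with conditional probability $p$.
The conditional mean of $|Z_A\cap C|$ is thus $p\,|\NE\cap C|$, and
\[
\E\left[\frac{|Z_A\cap C|}{|\NE|}\right]\le\E\left[\frac{|Z_A\cap C|}{|\NE\cap C|}\right]\le p.
\]
Adding these bounds for the two classes gives \eqref{eq:fraction}.
\end{proof}

\section{The case $\alpha=0$}\label{sec:noties}

Here and in the next section, let $A_\varepsilon\coloneqq\{x\in\R : |x-\xtyp|\ge\varepsilon\}$.
By the law of large numbers,
\begin{equation}\label{eq:lln}
\Prob(\overline Y_n\in A_\varepsilon)\to0\quad\text{for every }\varepsilon>0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:noties}]
Since $\alpha=0$, \eqref{eq:existence} gives $\Prob(Z_{A_\varepsilon}\ne\varnothing)\le\Prob(\overline Y_n\in A_\varepsilon)\to0$.
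\end{proof}

\section{The case $\alpha>0$}\label{sec:ties}

\begin{proof}[Proof of Theorem~\ref{th:ties}\textup{(i)}]
For $A=[x,\infty)$, \eqref{eq:existence} reads
\[
1-e^{-m/2}\le\Prob(\Beq\ge x)\le m,\qquad m=(1+\alpha)^n\,\Prob(\overline Y_n\ge x).
\]
By Lemma~\ref{le:threshold} with $V=Y$ and $c=\log(1+\alpha)>0$, we have $m\to0$ for $x>\xbeq$ and $m\to\infty$ for $x<\xbeq$.
Hence $\Beq\toP\xbeq$.

For $A=(-\infty,-x]$ we get the same display with $-\Weq$ and $-Y$ in place of $\Beq$ and $Y$.
Since $I_{-Y}(x)=I_Y(-x)$, the threshold in Lemma~\ref{le:threshold} is now $-\xweq$.
Hence $\Weq\toP\xweq$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ties}\textup{(ii)}]
Use \eqref{eq:fraction} with $A=A_\varepsilon$ and \eqref{eq:existence} with $A=\R$:
\[
\E\left[1-\frac{|\NE_{\mathsf{typ},\varepsilon}|}{|\NE|}\right]
=\E\left[\frac{|Z_{A_\varepsilon}|}{|\NE|}\right]+\Prob(\NE=\varnothing)
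\le2\,\Prob(\overline Y_n\in A_\varepsilon)+e^{-(1+\alpha)^n/2}.
\]
The right side tends to $0$, by \eqref{eq:lln} and because $\alpha>0$.
The variable on the left is nonnegative, so it tends to $0$ in probability.
\end{proof}

The proofs of Theorem~\ref{th:noties} and Theorem~\ref{th:ties}(ii) use only Lemma~\ref{le:parity} and \eqref{eq:lln}.
These two statements therefore remain true when \eqref{eq:mgf} is weakened to $\E|X|<\infty$.

\section{Binary payoffs}\label{sec:binary}

The limits in Theorem~\ref{th:ties}(i) can be computed without the rate function.
Indeed, $(1+\alpha)\,\E[e^{tY}]=2\,\E[e^{tX}F(X)]$, so \eqref{eq:xstar}, applied to $Y$ and to $-Y$, gives
\[
\xbeq=\inf_{t>0}\frac{\log\bigl(2\,\E[e^{tX}F(X)]\bigr)}{t},
\qquad
\xweq=\sup_{t<0}\frac{\log\bigl(2\,\E[e^{tX}F(X)]\bigr)}{t}.
\]
Let the payoffs be uniform on $\{0,1\}$.
Then $\xtyp=2/3$ and $2\,\E[e^{tX}F(X)]=\frac12+e^t$.
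It follows that $\xbeq=1$ and, since $\frac12+e^t\ge e^{t/2}$, that $\xweq\le1/2$.
Numerically $\xweq\approx0.2271$, in agreement with \citet[Section~7]{QS}.
With the inequality on the rate reversed, \eqref{eq:xweq} would instead return $2/3$, because $I_Y$ vanishes and is continuous at that point.

\end{document}
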